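# How Least Squares Can Prime Itself: Optimal Regret for Online Feature Priming

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear learner can be made to favor sparse predictors in two simple ways. Multiplicative updates, such as exponentiated gradient (EG), do so with regret logarithmic in the dimension $d$. *Feature priming* instead rescales the features by a preliminary estimate and refits by least squares. Warmuth and Amid (COLT 2023) asked whether priming has good online regret bounds. Xu et al. (2026) showed that the three rules originally proposed do not, and left iterative variants open.

We show that priming succeeds when each ridge fit is primed by the previous one. On arbitrary sequences of length $T$, this method has regret $O(\sqrt{L^*\log d}+\log d)$ against the unit $\ell_1$ ball, where $L^*$ bounds the best loss in the ball. This is the optimal rate of EG, and it takes $O(\log^2 d)$ least-squares solves per round on average. With exactly one solve per round, the regret is $\sqrt T$ up to logarithmic factors. For noise-free data, we prove that $T^{1/4}$ is the optimal regret, up to logarithmic factors, among symmetric rules with one solve per round. We also determine the regret of the original multivariate rule, which is $\Theta(\min\{T,d\})$.

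## 1 Introduction

In many prediction problems only a few of the available features matter. Ordinary least squares cannot exploit this. It is rotation invariant, and can need $\Omega(d)$ examples to learn a target equal to one of $d$ features [5]. Two simple families of methods break this invariance.

**Multiplicative updates.** EG [3] multiplies each weight by an exponential of its gradient. Suppose the features are bounded and some $u$ with $\|u\|_1\le1$ has total square loss at most $L^*$. Then the regret of EG against the unit $\ell_1$ ball is
$$O\big(\sqrt{L^*\log d}+\log d\big).\tag{1}$$
For bounded labels this is $O(\sqrt{T\log d})$, which is minimax optimal when $\log d\lesssim T\le d$ [4].

**Feature priming.** Warmuth and Amid [1] proposed to multiply feature $i$ by a data-dependent number $p_i$, its *prime*, and then apply least squares to the past examples $(X,y)$:
$$w=\operatorname{diag}(p)\,\big(X\operatorname{diag}(p)\big)^\dagger y.\tag{2}$$
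Their *multivariate rule* takes $p=X^\dagger y$. Two other rules use univariate regression coefficients or Pearson correlations. These closed-form updates learn sparse targets quickly in experiments, and [1] posed the problem of proving competitive regret bounds for them.

The known answers are negative. Xu, Fu, Zhang and Tao [2] proved that all three rules have regret $\Omega(\min\{T,\sqrt d\})$, even when the label equals a single feature. They also showed that fixed powers of the primes, and a ridge penalty in the refit, do not restore logarithmic regret. Their only upper bound is in terms of the rank of the data, and it requires noise-free labels. They list iterative variants, regularized estimation of the primes, and the exact regret of the multivariate rule as open.

We study a variant in which the primes come from the learner's own previous weights, which we call *self-priming*. Our contributions are the following.

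1. We prove that self-primed ridge regression attains the bound (1) on every sequence, with no assumption on noise, sparsity or conditioning. It uses $O(\log^2d)$ solves per round on average. With exactly one solve per round, it attains the minimax rate up to logarithmic factors.
2. We determine the cost of a strict limit on solves. On noise-free data, one solve per round gives regret $O(T^{1/4}\log^3d)$. In high dimension, no symmetric rule with a bounded number of solves per round improves the exponent.
3. We show that the multivariate rule has regret $\Theta(\min\{T,d\})$ on one-sparse targets, for every power $\alpha\ge 1$ of the primes. This closes the gap left in [2].

## 2 Preliminaries

Let $d\ge2$. In round $t=1,\dots,T$ the learner holds $w_t\in\mathbb R^d$, receives $x_t\in[-1,1]^d$, predicts $\langle w_t,x_t\rangle$, and then sees $y_t\in\mathbb R$. Write
$$r_t=y_t-\langle w_t,x_t\rangle,\qquad \hat L_T=\sum_{t\le T}r_t^2,\qquad L_t(u)=\sum_{j\le t}(y_j-\langle u,x_j\rangle)^2 .$$
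The regret is $\hat L_T-\min_{\|u\|_1\le1}L_T(u)$. Other radii reduce to this one by rescaling the labels. A sequence is *noise-free* if the minimum is zero. Our new upper bounds do not clip predictions. Our lower bounds hold with or without clipping to $[-1,1]$.

Products, quotients and absolute values of vectors are coordinatewise, and $\|s\|_M^2=s^\top Ms$. We work with the squared primes $q=p^2$ and put $Q=\operatorname{diag}(q)$. A *solve* is one evaluation of
$$\mathrm{LS}(q,\lambda)=QX^\top(XQX^\top+\lambda I)^\dagger y.\tag{3}$$
For $\lambda=0$ this is (2). For $\lambda>0$ it is ridge regression on the primed features, and it minimizes $\|Xw-y\|^2+\lambda\sum_iw_i^2/q_i$. In both cases $w_i=0$ wherever $q_i=0$, and the training loss is at most $\|y\|^2$. Giving an example *weight* $h$ means multiplying its row and its label by $\sqrt h$.

## 3 The Instability of Two-Stage Priming

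We first look at how the multivariate rule fails, since this shows what a successful rule has to avoid.

**Theorem 3.1 (Regret of the multivariate rule).** *There is a constant $c>0$ with the following property. For all $T$ and $d$, there is a sequence with $y_t=x_{t,1}$ on which rule (2) with $p=|X^\dagger y|^\alpha$ has loss at least $c\min\{T,d\}$. The same sequence works for every $\alpha\ge1$, even if $\alpha$ changes between rounds. With clipping, the loss is at most $4\min\{T,d\}$ on every sequence with $y_t=x_{t,1}$.*

The sequence consists of short phases. In each phase, two irrelevant features move from prime zero to a small positive prime. This shifts the refit by a constant amount in $\ell_1$ norm, and the next example exploits the shift. A small additive change in the primes can therefore cause a large change in the predictions. The methods below keep all primes positive and control their *relative* changes.

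## 4 Regret Analysis

Fix $\ell\ge3\ln d$ and put $\varepsilon=1/\ell$. For $w\in\mathbb R^d$ define
$$z_i(w)=\sqrt{w_i^2+d^{-2}},\qquad N(w)=\|z(w)\|_{1+\varepsilon},\qquad q_i(w)=\Big(\frac{z_i(w)}{N(w)}\Big)^{1-\varepsilon}.\tag{4}$$
The prime of a feature is thus roughly the square root of its normalized weight. The basic self-priming update is
$$w_1=0,\qquad w_{t+1}=\mathrm{LS}\big(q(w_t),\lambda\big)\ \text{ on the first $t$ examples}.\tag{5}$$
We analyze a slightly more general algorithm, which inserts an example in several fractions when its residual is large. Define
$$b(w)=d^{-\varepsilon}N(w)^{1-\varepsilon},\qquad \tau=\frac{\lambda}{60\,\ell^3\,(1+\sqrt{T/\lambda})}.$$

**Algorithm 1 (Self-primed least squares).** The parameters are $\ell$, $\lambda>0$ and an integer $m\ge1$. Start with $w=0$. In round $t$, predict with $w$, receive $y_t$, and set $h=0$. Repeat the following until $h=1$.

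1. Increase $h$ by $c=\min\big\{1-h,\ 1/m,\ \tau b(w)/|y_t-\langle w,x_t\rangle|\big\}$. The last entry is $+\infty$ if the residual is zero.
2. Replace $w$ by $\mathrm{LS}(q(w),\lambda)$, with weight $1$ on the first $t-1$ examples and weight $h$ on example $t$.

**Theorem 4.1 (Regret of self-priming).** *Let $\kappa=\ell(1+\ell/m)$ and $\lambda\ge64\kappa$. For every sequence and every $u$ with $\|u\|_1\le1$, Algorithm 1 satisfies*
$$\hat L_T\le\Big(1+\frac{64\kappa}{\lambda}\Big)\big(L_T(u)+6\lambda\big).$$
*It performs at most $mT+3\tau^{-1}\sqrt{T(L_T(u)+6\lambda)}$ solves.*

**Corollary 4.2.** *Suppose that $\min_{\|u\|_1\le1}L_T(u)\le L^*$.*

*(a) Take $\ell=3\ln d$, $m=\lceil\ell\rceil$ and $\lambda=128\ell+\sqrt{\ell L^*}$. The regret is $O(\sqrt{L^*\log d}+\log d)$, with $O(T\log^2d+\log^3d)$ solves in total.*

*(b) Take $\ell=3\ln d$, $m=1$ and $\lambda=128\ell^4+\ell\sqrt{L^*}$. The regret is $O(\sqrt{L^*}\log d+\log^4d)$, with $O(T+\log^4d)$ solves in total.*

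*(c) Suppose $|y_t|\le1$. Take $\ell=3\ln(dT)$, $m=1$ and $\lambda=720\ell^3+81\ell^2T^{1/3}+\ell\sqrt{L^*}$. Then Algorithm 1 coincides with (5), so it uses exactly one solve per round. Its regret is $O(\ell\sqrt{L^*}+\ell^2T^{1/3}+\ell^3)$. For $L^*=T$ this is $O(\ell\sqrt T+\ell^4)$.*

The benchmark in [1, 2] is regret $O(k\log(ed/k))$ when the label is the average of $k$ features. Part (a) gives $O(\log d)$ in that case, so it meets the benchmark for every $k$.

All proofs are in Appendix A. The main step in Theorem 4.1 is that each re-priming shrinks the change in the weights by a factor $1-\varepsilon/2$, as long as every coordinate changes by a small relative amount. Past examples can amplify the change in a single coordinate, but only by a factor of order $\sqrt{T/\lambda}$. The threshold $\tau$ is chosen to absorb this factor.

### 4.1 One Solve per Round on Noise-Free Data

When $L^*=0$, Corollary 4.2(b) gives polylogarithmic regret, while part (c) leaves a power of $T$. Some power is unavoidable, and the correct exponent is $1/4$. It is attained by a rule that averages its feedback over time.

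**Algorithm 2 (Averaged self-priming).** Let $\ell=3\ln d$, $\rho=C_0T^{1/4}$, $\lambda=C_0\ell^3\rho$ and $\eta=1/(\ell\rho)$. Start with $\theta_1=w_1=0$, and write $q_{t,i}=e^{\ell(\theta_{t,i}-1)}$. After round $t$, put $a_t=|w_t|/q_t$.

1. If $\|a_t\|_\infty\le\rho$, call the round *narrow* and set $\theta_{t+1}=\theta_t+\eta(a_t-\theta_t)$.
2. Otherwise call it *wide*. Add $1/\ell$ to each $\theta_{t,i}$ with $a_{t,i}>\rho/2$, and leave the other coordinates unchanged.

Then set $w_{t+1}=\mathrm{LS}(q_{t+1},\lambda)$ on the first $t$ examples.

**Theorem 4.3 (Upper bound for one solve).** *For a sufficiently large universal constant $C_0$, Algorithm 2 has loss at most $9\lambda=O(T^{1/4}\log^3d)$ on every noise-free sequence.*

The matching lower bound applies to all rules that distinguish features only through the outputs of their solves.

**Definition 4.4.** A *symmetric rule with $m$ solves per round* is a deterministic learner of the following form.

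1. After each example it performs at most $m$ solves on the examples received so far. The newest example may have any weight in $[0,1]$, and the others have weight $1$.
2. In each solve, $q_i=\phi(\text{the $i$-th coordinates of all earlier solutions})$, with the same function $\phi\ge0$ for all $i$. Both $\phi$ and $\lambda\ge0$ may be chosen anew for each solve, and may depend arbitrarily on the history.
3. It predicts with its latest solution, or with $0$ if there is none.

This class contains the multivariate rule, its powered and iterated versions, update (5), and Algorithm 2.

**Theorem 4.5 (Lower bound for $m$ solves).** *Let $m,R\ge1$ be integers with $T\ge129m^3R^4$ and $d\ge16m^3R^3$. Every symmetric rule with $m$ solves per round has loss at least $R/16$ on some noise-free sequence.*

### 4.2 Comparing Budgets: Average vs. Per Round

For constant $m$ and $d\ge T^{3/4}$, Theorems 4.3 and 4.5 place the optimal noise-free regret of symmetric rules between $\Omega(T^{1/4})$ and $O(T^{1/4}\log^3d)$. A constant number of solves per round *on average* gives $O(\log^4d)$, by Corollary 4.2(b). The occasional long rounds of Algorithm 1 are therefore necessary for a bound of the form (1). When the labels are bounded and $L^*\ge T^{2/3}$, Corollary 4.2(c) recovers (1) up to logarithmic factors without them.

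## 5 Related Work

**Feature priming.** The problem is due to [1], and the closest work is [2]. Besides the lower bounds described above, [2] obtains the exact rate $\Theta(\min\{T,d\})$ for the univariate and Pearson rules. Our proof of Theorem 3.1 uses their rank bound and their formula for the weight of the target feature. A statistical guarantee for priming, with an orthogonal design and Gaussian noise, appears in [6]. We know of no earlier regret bound for priming on arbitrary noisy sequences.

**Reweighted least squares.** Formula (4) is a smoothed form of the standard reweighting for $\ell_p$ penalties [8, 9], normalized as in multiple kernel learning [10]. Its fixed point minimizes $L_t(w)+\lambda N(w)^2$. It is classical that penalties of this kind, with exponent $1+1/\log d$, give bounds like (1) [7]. What we prove is that the reweighting need not be run to convergence, even against an adversary and without any condition on the design. Taking a few iterations per example is common in sparse adaptive filtering [12], where the analysis is stochastic. Raising the weight of a new example gradually from $0$ to $1$ was used for the Lasso in [11].

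**Width reduction and chain constructions.** The wide rounds of Algorithm 2 adapt the width reduction technique of [13], developed for reweighted least squares in [14]. Entropy potentials for damped reweighting appear in [15]. Theorem 4.5 adapts the tridiagonal example used against gradient methods [16]. A least-squares solve would cross that chain in one step, so we add features that cancel the coupling between its unexplored links.

## 6 Limitations

Self-priming is not one of the three rules of [1], which cannot satisfy (1) by [2]. It uses a ridge penalty and carries one vector from round to round. Its tuning uses $T$, $L^*$ and the radius of the comparator ball, and we have not optimized the constants.

With exactly one solve per round, our bounds are tight up to logarithmic factors in the two extreme cases, namely noise-free data and arbitrary bounded labels. We do not determine the optimal rate for $0<L^*<T^{2/3}$. Theorem 4.5 does not cover rules that randomize their primes, read feature columns directly, or reweight old examples.

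## 7 Discussion and Future Work

Least squares on rescaled features can match the regret of multiplicative updates, provided that the scales are inherited from the previous fit and change slowly. Two questions remain. The first is whether a single solve per round can attain $O(\sqrt{T\log d})$ with no further logarithmic loss. The second is whether self-priming extends to matrices, with a low-rank target in place of a sparse one. There the primes no longer commute with the updates, and our coordinatewise argument does not apply.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

A learner that interpolates a noise-free history errs only when $x_t$ leaves the span of the earlier instances. Its clipped loss is therefore at most $4\min\{T,d\}$ [2]. The multivariate rule interpolates, because $X^\dagger y$ is an interpolant supported on the features with nonzero primes. This gives the upper bound.

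If $d<7$ or $T<5$, the single example $x=(1,0,\dots,0)$, $y=1$ proves the lower bound. Assume otherwise.

Write $X=[y,\tilde X]$, and call the columns of $\tilde X$ nuisance features. Let $\tilde w$ minimize $\sum_i\tilde w_i^2/q_i$ subject to $\tilde X\tilde w=y$, and let $J$ be the minimum. As in [2],
$$\mathrm{LS}(q,0)=\frac{(q_1J,\ \tilde w)}{1+q_1J}.\tag{6}$$
Indeed, the best interpolant with first coordinate $s$ is $(s,(1-s)\tilde w)$, and its cost is $s^2/q_1+(1-s)^2J$. Any linear equation $\langle g,\tilde w\rangle=y$ can be imposed on $\tilde w$ by presenting a small positive multiple of the example $((y,g),y)$.

**The sequence.** Let $n\ge2$ be the largest power of two with $4n-1\le d$, and put $b=1/(7n)$. Let $h_1,\dots,h_{n-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $n$. Split $\tilde w$ into two blocks $A,B\in\mathbb R^n$ and $n-1$ pairs $(s_j,s_j')$. Unused features are identically zero. Let $\bar A,\bar B$ be the block means, and put
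$$\zeta_j=\frac{s_j+s_j'}{\sqrt{2n}},\qquad Z=\sum_j\zeta_j.$$
The first two examples impose $\bar A=b+2Z$ and $\bar B=2b-Z$. Phase $j=1,2,\dots$ has three examples:

1. The first imposes $s_j-s_j'=2b$.
2. The second imposes $\langle h_j,A\rangle=n\zeta_j$.
3. The third, the *query*, has instance $h_j$ on block $A$, zero elsewhere, and label $0$. It imposes $\langle h_j,A\rangle=0$, and hence $\zeta_j=0$.

**The primes at query $j$.** Every feasible $\tilde w$ satisfies
$$\|\tilde w\|^2\ge n(\bar A^2+\bar B^2)+2jb^2=5n(b^2+Z^2)+2jb^2.$$
So the minimum-norm solution $\tilde p$ equals $b$ on $A$, $2b$ on $B$, $(b,-b)$ on the first $j$ pairs, and $0$ on the rest. In particular $\|\tilde p\|^2\le7nb^2=b$.

By (6), $X^\dagger y$ is proportional to $(\|\tilde p\|^2,\tilde p)$. A common factor in the primes does not affect (2). We may therefore take $q=1$ on $A$ and on the first $j$ pairs, $q=4^\alpha$ on $B$, $q=0$ on the later pairs, and $q_1\le1$.

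**The refit.** The later pairs vanish, and $\zeta_i=0$ for $i<j$. Hence $Z=\zeta_j$. For a given $Z$, the least possible cost is
$$n\big[(b+2Z)^2+4^{-\alpha}(2b-Z)^2+2Z^2\big]+2jb^2.$$
It is minimized at $Z=-2b(1-4^{-\alpha})/(6+4^{-\alpha})$, so $|Z|\ge6b/25$. Also $J\le\|\tilde p\|^2\le1$. By (6), the prediction on the query has absolute value at least $n|Z|/2\ge3/175$, while its label is $0$.

There are $\min\{n-1,\lfloor(T-2)/3\rfloor\}\ge\min\{T,d\}/16$ phases, which proves the claim. ∎

### A.2 Self-priming: proofs of Theorem 4.1 and Corollary 4.2

We have $\varepsilon\le1/2$ and $d^{2\varepsilon}\le2$. The numbers $\pi_i=(z_i/N)^{1+\varepsilon}$ form a probability vector, and $q_i=\pi_i^{(1-\varepsilon)/(1+\varepsilon)}$. The following facts hold at every $w$.

- **(P1)** $\|q\|_1\le d^{2\varepsilon}\le2$, by Jensen's inequality. Hence $\|s\|_1\le\sqrt2\,\|s\|_{Q^{-1}}$ for all $s$.
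- **(P2)** $z_i^2/q_i=N^2\pi_i$.
- **(P3)** $\frac12\le b\le z_i/q_i\le N$. This follows from $z_i/q_i=z_i^\varepsilon N^{1-\varepsilon}$, $1/d\le z_i\le N$ and $N\ge d^{-\varepsilon}$.
- **(P4)** $N^2$ is convex in $w$, with gradient $2w/q$.

Put $\chi=1-\varepsilon/2$. The first lemma shows that the primes change by less than the weights do.

**Lemma A.1.** *Let $w'=w+s$, and let $z',N',q',b'$ be evaluated at $w'$. Put*
$$\mu=\max_i\frac{|s_i|}{z_i},\qquad\sigma=\|s\|_{Q^{-1}},\qquad\gamma=\frac{q'}{q}-1.$$
*If $\mu\le\varepsilon/6$, then*
$$\|w'\gamma\|_{Q'^{-1}}\le\chi\sigma,\qquad\|\gamma\|_\infty\le\chi\Big(\mu+\frac\sigma N\Big)\le\frac16,\qquad b'\ge\Big(1-\frac\varepsilon6\Big)b.$$

*Proof.* Let $\xi=z'/z-1$ and $\nu=N'/N-1$. Then $|\xi_i|\le|s_i|/z_i\le\mu$ and $1+\nu=\|1+\xi\|_{L^{1+\varepsilon}(\pi)}$. By the triangle inequality and (P2),
$$|\nu|\le\|\xi\|_{L^2(\pi)}\le\sigma/N\le\mu.$$
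This gives the third claim. Since $1+\gamma_i=\big((1+\xi_i)/(1+\nu)\big)^{1-\varepsilon}$, the mean value theorem gives
$$|\gamma_i|\le\frac{1-\varepsilon}{1-\mu}\,|\xi_i-\nu|.$$
The second claim follows.

For the first, let $\bar\xi$ and $V\le\mu^2$ be the mean and variance of $\xi$ under $\pi$. Comparing the $L^1$, $L^{1+\varepsilon}$ and $L^2$ norms of $1+\xi$ gives
$$1+\bar\xi\le1+\nu\le\sqrt{(1+\bar\xi)^2+V}.$$
Thus $0\le\nu-\bar\xi\le V$, and
$$\|\xi-\nu\|_{L^2(\pi)}^2\le V+V^2\le(1+\mu)^2\sigma^2/N^2.$$
Moreover $w_i'^2/q_i'\le N'^{1-\varepsilon}z_i'^{1+\varepsilon}\le(1+\mu)^2N^2\pi_i$. Combining these bounds,
$$\|w'\gamma\|_{Q'^{-1}}\le\frac{(1-\varepsilon)(1+\mu)^2}{1-\mu}\,\sigma\le\frac{1-\varepsilon}{1-3\mu}\,\sigma\le\chi\sigma.\qquad∎$$

Every solution computed by Algorithm 1 has objective value at most that of $w=0$. By (P1),
$$\|w\|_1^2\le2L_T(0)/\lambda.\tag{7}$$
The residuals are therefore bounded. Since $b\ge1/2$, every round terminates.

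Number the solves $n=1,\dots,M$. Solve $n$ adds weight $c_n$ to an example $(x^n,y^n)$ and returns $w^n$. Put $w^{-1}=w^0=0$, and let $z^n,q^n,Q_n,N_n,b_n$ be evaluated at $w^n$. Define
$$\Lambda_n(w)=\sum_{j\le n}c_j(y^j-\langle w,x^j\rangle)^2,\qquad H_n=\sum_{j\le n}c_jx^jx^{j\top},$$
$$\bar r_n=y^n-\langle w^{n-1},x^n\rangle,\qquad f_n=c_n\bar r_n.$$
The choice of $c_n$ ensures that $|f_n|\le\tau b_{n-1}$. Finally, let $s^n=w^n-w^{n-1}$, $\gamma^n=q^n/q^{n-1}-1$, and
$$E_n^2=\|s^n\|_{Q_{n-1}^{-1}}^2+\frac1\lambda\|s^n\|_{H_n}^2,\qquad\mu_n=\max_i\frac{|s_i^n|}{z_i^{n-1}}.$$

The optimality condition of solve $n$ is $\nabla\Lambda_n(w^n)=-2\lambda w^n/q^{n-1}$. It also holds for $n=0$. Subtracting two consecutive conditions gives
$$\frac{s^n}{q^{n-1}}+\frac{H_ns^n}{\lambda}=\frac{f_nx^n}{\lambda}+\frac{w^{n-1}\gamma^{n-1}}{q^{n-1}}.\tag{8}$$

**Lemma A.2.** *For every $n\ge1$, we have $\mu_n\le\varepsilon/6$ and*
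$$E_n\le\chi E_{n-1}+\sqrt2\,|f_n|/\lambda.\tag{9}$$

*Proof.* Put $\beta=5\tau\ell/\lambda$, so that $\beta(1+\sqrt{T/\lambda})=\varepsilon^2/12$. We show by induction that $\mu_n\le\varepsilon/6$ and $E_n\le\beta b_{n-1}$. Both hold for $n=0$. Assume them for $n-1$, so that Lemma A.1 applies to the pair $w^{n-2},w^{n-1}$.

Take the inner product of (8) with $s^n$. By (P1) and Lemma A.1,
$$E_n^2\le\big(\sqrt2|f_n|/\lambda+\chi E_{n-1}\big)E_n,$$
which is (9). Since $\chi b_{n-2}\le(1-\varepsilon/3)b_{n-1}$ and $\sqrt2\tau/\lambda\le\beta\varepsilon/3$, it follows that $E_n\le\beta b_{n-1}$.

Next, $(H_n)_{ii}\le T$, so the Cauchy–Schwarz inequality gives
$$|(H_ns^n)_i|\le\sqrt T\,\|s^n\|_{H_n}\le\sqrt{T\lambda}\,E_n.$$
Multiply coordinate $i$ of (8) by $q_i^{n-1}/z_i^{n-1}$, which is at most $1/b_{n-1}$. Using Lemma A.1 and $b_{n-2}\le N_{n-2}$, we obtain
$$\mu_n\le\frac\tau\lambda+\beta\sqrt{T/\lambda}+\chi\Big(\frac\varepsilon6+\beta\Big)\le\frac{\chi\varepsilon}6+\beta\big(1+\sqrt{T/\lambda}\big)=\frac\varepsilon6.$$
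The second inequality uses $\tau/\lambda\le(1-\chi)\beta$. ∎

*Proof of Theorem 4.1.* Let $\Phi_n=\Lambda_n+\lambda N^2$ and $S=\sum_nc_n\bar r_n^2$. We bound $S$ first, and then compare it with $\hat L_T$.

**Step 1: telescoping.** By (P4), $\Phi_n$ has the same gradient at $w^{n-1}$ as the quadratic minimized in solve $n$. That gradient is $-2(H_ns^n+\lambda s^n/q^{n-1})$. By convexity,
$$\Phi_n(w^{n-1})-\Phi_n(w^n)\le2\lambda E_n^2.$$
Also $\Phi_n(w^{n-1})=\Phi_{n-1}(w^{n-1})+c_n\bar r_n^2$. Summing over $n$ gives $S\le\Phi_M(w^M)+2\lambda\sum_nE_n^2$.

Unrolling (9) gives
$$E_n\le\frac{\sqrt2}{\lambda}\sum_{j\le n}\chi^{n-j}|f_j|.\tag{10}$$
We have $\sum_{k\ge0}\chi^k=2\ell$, and $\sum_nf_n^2\le S/m$ because $c_n\le1/m$. Young's convolution inequality gives $\sum_nE_n^2\le8\ell^2S/(\lambda^2m)$. Therefore
$$(1-16\kappa/\lambda)\,S\le\Phi_M(w^M).\tag{11}$$

**Step 2: the final objective.** Write $w=w^M$, $q=q^M$ and $N=N_M$. Put $v=w/q^{M-1}=(1+\gamma^M)w/q$. Since $\Lambda_M=L_T$ is convex with gradient $-2\lambda v$ at $w$,
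$$L_T(w)\le L_T(u)+2\lambda\langle v,u-w\rangle.$$
Lemmas A.1 and A.2 give $\|\gamma^M\|_\infty\le1/6$. By (P3), $\langle v,u\rangle\le\frac76N$. By (P2) and (P3),
$$\sum_i\frac{w_i^2}{q_i}=N^2-\sum_i\frac{d^{-2}}{q_i}\ge N^2-N,$$
so $\langle v,w\rangle\ge\frac56(N^2-N)$. Hence
$$\Phi_M(w^M)\le L_T(u)+\lambda\big(4N-\tfrac23N^2\big)\le L_T(u)+6\lambda.\tag{12}$$

**Step 3: from solves to rounds.** Let $I_t$ be the set of solves in round $t$. Put $F_t=\sum_{n\in I_t}|f_n|$ and $G_t=\sum_{n\in I_t}E_n$. The weights $c_n$ sum to $1$ over $I_t$, so $\sum_tF_t^2\le S$.

By (P1), $|r_t|\le|\bar r_n|+\sqrt2G_t$ for each $n\in I_t$. Averaging with the weights $c_n$ gives $|r_t|\le F_t+\sqrt2G_t$. Every round has at least $m$ solves, so (10) implies
$$G_t\le\frac{2\sqrt2\,\ell}{\lambda}\Big(F_t+\sum_{t'<t}\chi^{m(t-t'-1)}F_{t'}\Big).$$
Since $(1-\chi^m)^{-1}\le1+2\ell/m$, Young's inequality gives $\|G\|_2\le4\sqrt2\,\kappa\sqrt S/\lambda$. Thus $\hat L_T\le(1+8\kappa/\lambda)^2S$.

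For $0\le s\le1/64$ we have $(1+8s)^2/(1-16s)\le1+64s$. Together with (11) and (12), this proves the loss bound.

**Step 4: counting solves.** In each round, at most $m$ solves either have $c_n=1/m$ or end the round. Every other solve has $|f_n|=\tau b_{n-1}\ge\tau/2$. Finally, $\sum_n|f_n|\le\sqrt{TS}$ and $S\le\frac43(L_T(u)+6\lambda)$. ∎

*Proof of Corollary 4.2.* In all three cases $\lambda\ge64\kappa$. The regret is thus at most $64\kappa L^*/\lambda+12\lambda$, where $\kappa\le2\ell$ in (a) and $\kappa\le2\ell^2$ in (b) and (c). This gives the regret bounds. The last bound in (c) uses $\ell^2T^{1/3}\le\ell\sqrt T+\ell^4$.

The number of solves is at most
$$mT+180\,\ell^3\Big(\sqrt T+\frac T{\sqrt\lambda}\Big)\frac{\sqrt{L^*+6\lambda}}{\lambda}.$$
In (a), the last fraction is $O(\ell^{-1/2})$ and $\lambda\ge\ell$. In (b), it is $O(\ell^{-1})$ and $\lambda\ge\ell^4$. The stated counts follow.

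In (c), the choice of $\lambda$ gives $\tau\ge6$. By (7), $N\le1+\|w\|_1\le1+\sqrt T\le dT$, so $N/b=(dN)^\varepsilon\le2$. By (P1) and (P2), every residual satisfies
$$|y_t-\langle w,x_t\rangle|\le1+\|w\|_1\le2\|z\|_1\le2\sqrt2N\le6b.$$
Hence $c=1$ in every round. ∎

### A.3 Averaged self-priming: proof of Theorem 4.3

In this subsection, $C$ denotes universal constants that do not depend on $C_0$. For $\vartheta\ge0$ put
$$q(\vartheta)=e^{\ell(\vartheta-1)},\qquad\omega(\vartheta)=\vartheta\,q(\vartheta).$$
The function $\omega$ is increasing and convex, with $\omega(0)=0$ and $\omega(1)=1$. We have $q(1/2)\le1/d$, and
$$\omega'(\vartheta')\le C\ell\,q(\vartheta)\quad\text{whenever }\vartheta\le3\text{ and }|\vartheta'-\vartheta|\le1/\ell.\tag{13}$$
Let $H_t=\sum_{j\le t}x_jx_j^\top$ and $v_t=w_t/q_t=-\nabla L_{t-1}(w_t)/(2\lambda)$. Then $a_t=|v_t|$.

We argue by induction on $t_0\le T$. Assume that $\sum_{t<t_0}r_t^2\le9\lambda$. We prove the same bound for the sum over $t\le t_0$. All rounds below satisfy $t\le t_0$.

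**Step 1: descent.** Define
$$\Phi_t=\frac{L_{t-1}(w_t)}{2\lambda}+\frac12\sum_i\Big(\frac{w_{t,i}^2}{q(\theta_{t,i})}+\int_0^{\theta_{t,i}}\vartheta^2q'(\vartheta)\,d\vartheta\Big),$$
so that $\Phi_1=0$. The $i$-th integral is at least $(q_{t,i}-1/d)/4$. If $\Phi_t\le9/2$, it follows that
$$\|q_t\|_1\le37,\qquad\|\theta_t\|_\infty<3,\qquad\|a_t\|_{Q_t}^2\le9,\qquad|r_t|\le C.\tag{14}$$

Suppose (14) holds and $C_0\ge12$. In both kinds of round, each $\theta_{t,i}$ stays fixed or moves toward $a_{t,i}$, by at most $\min\{1/\ell,\,4\eta|a_{t,i}-\theta_{t,i}|\}$. Note that $|w_{t,i}|-\omega(\theta_{t,i})=q_{t,i}(a_{t,i}-\theta_{t,i})$. By (13), $\omega(\theta_{t,i})$ moves toward $|w_{t,i}|$ by at most a fraction $C/\rho\le1$ of the distance.

The derivative of the $i$-th summand of $\Phi_t$ in $\theta_{t,i}$ has the sign of $\omega(\theta_{t,i})-|w_{t,i}|$. So updating $\theta$ does not increase the summand. Adding example $t$ and then minimizing over $w$ gives
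$$\Phi_{t+1}\le\Phi_t+\frac{r_t^2-\|w_{t+1}-w_t\|_{H_t}^2}{2\lambda}.$$
By induction on $t$, we get $\Phi_t\le9/2$ and (14) for all $t\le t_0$. We also get $\sum_{t<t_0}\|w_{t+1}-w_t\|_{H_t}^2\le9\lambda$.

**Step 2: wide rounds are rare.** We have $\lambda(v_{t+1}-v_t)=r_tx_t-H_t(w_{t+1}-w_t)$ and $\|H_ts\|_\infty\le\sqrt T\|s\|_{H_t}$. Therefore
$$\sum_{t<t_0}\|v_{t+1}-v_t\|_\infty^2\le CT/\lambda.\tag{15}$$
In any round with $a_{t,i}>\rho/2$, the coordinate $\theta_{t,i}$ rises by at least $1/(4\ell)$. It stays in $[0,3)$, and $v_1=0$. So if $a_{t,i}>\rho$, one of the preceding $13\ell$ rounds $t'$ has $a_{t',i}\le\rho/2$.

By Cauchy–Schwarz, the rounds from $t'$ to $t-1$ contribute at least $\rho^2/(52\ell)$ to (15). Each round lies in at most $13\ell$ such windows. Since $T\le\rho^4$, the number $W$ of wide rounds satisfies
$$W\le\frac{C\ell^2T}{\lambda\rho^2}\le\frac{C\ell^2\rho^2}{\lambda}.\tag{16}$$

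**Step 3: a reference sequence.** Let $\psi(w)=\sum_i\int_0^{|w_i|}\omega^{-1}$, and let $w_t^*$ minimize $L_{t-1}/(2\lambda)+\psi$. If $u$ is the noise-free target, the minimum is at most $\psi(u)\le1$. Put
$$v_t^*=\nabla\psi(w_t^*)=-\frac{\nabla L_{t-1}(w_t^*)}{2\lambda},\qquad\theta_t^*=|v_t^*|,\qquad q_t^*=q(\theta_t^*).$$
Then $w_t^*=q_t^*v_t^*$.

Suppose $\psi(w)\le1$, and let $\vartheta=\omega^{-1}(|w|)$. Concavity of $\omega^{-1}$ gives $\sum_iq(\vartheta_i)\vartheta_i^2\le2$. Splitting the coordinates at $\vartheta_i=1/2$ gives $\sum_iq(\vartheta_i)\le9$. Hence $\|\vartheta\|_\infty\le3$, $\|w\|_1\le C$ and $\sum_i\omega'(\vartheta_i)\le C\ell$. The Hessian of $\psi$ is $\operatorname{diag}(1/\omega'(\vartheta_i))$. So $\psi$ is $1/(C\ell)$-strongly convex for the $\ell_1$ norm on the convex set $\{\psi\le1\}$.

Let $r_t^*=y_t-\langle w_t^*,x_t\rangle$, so that $|r_t^*|\le C$. Let $\Delta_t=w_{t+1}^*-w_t^*$ and $D_t=\langle v_{t+1}^*-v_t^*,\Delta_t\rangle$. From $\lambda(v_{t+1}^*-v_t^*)=r_t^*x_t-H_t\Delta_t$ we get
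$$\frac{\|\Delta_t\|_1^2}{C\ell}\le D_t\le\frac{|r_t^*|\,\|\Delta_t\|_1}{\lambda}.$$
Thus $\|\Delta_t\|_1\le C\ell|r_t^*|/\lambda\le|r_t^*|/4$. Example $t$ therefore raises the minimum by at least $(r_t^*-\langle\Delta_t,x_t\rangle)^2/(2\lambda)\ge r_t^{*2}/(4\lambda)$. We conclude that
$$\sum_tr_t^{*2}\le4\lambda,\qquad\sum_tD_t\le\frac{C\ell}\lambda,\qquad\|\Delta_t\|_1\le\frac{C\ell}\lambda.\tag{17}$$

**Step 4: tracking in narrow rounds.** Use the potential
$$P(\theta,w)=\sum_i\int_0^{\theta_i}\omega\;-\langle\theta,|w|\rangle+\psi(w).$$
It is nonnegative by Young's inequality, and $P(\theta_1,w_1^*)=0$. Fix a narrow round, drop the index $t$, and put
$$Z=\|a-\theta\|_Q^2+\|v-v^*\|_Q^2+\|\theta-\theta^*\|_{Q^*}^2.$$
Expanding both sides, with $a=|v|$ and $\theta^*=|v^*|$, verifies the identity
$$\langle w-w^*,v-v^*\rangle-\langle q\theta-q^*\theta^*,a-\theta\rangle-\frac Z2=\frac12\langle q-q^*,\theta^2-\theta^{*2}\rangle+\langle q^*,a\theta^*-vv^*\rangle.$$
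The right side is nonnegative. Also $\langle w-w^*,v-v^*\rangle=-\|w-w^*\|_{H_{t-1}}^2/\lambda\le0$. Since $\nabla_\theta P(\theta,w^*)=q\theta-q^*\theta^*$, we get $\langle\nabla_\theta P,a-\theta\rangle\le-Z/2$. By Taylor's theorem and (13), for large $C_0$,
$$P(\theta_{t+1},w_t^*)-P(\theta_t,w_t^*)\le-\frac{\eta Z}2+C\ell\eta^2Z\le-\frac{\eta Z}4.\tag{18}$$

We now move the reference point. Put $\delta=|w_{t+1}^*|-|w_t^*|=\omega(\theta_{t+1}^*)-\omega(\theta_t^*)$. Coordinatewise comparison gives $\langle\theta_{t+1}^*-\theta_t^*,\delta\rangle\le D_t$. By convexity of $P$ in $|w|$,
$$P(\theta_{t+1},w_{t+1}^*)-P(\theta_{t+1},w_t^*)\le\langle\theta_{t+1}^*-\theta_{t+1},\delta\rangle\le D_t+\langle\theta_t^*-\theta_{t+1},\delta\rangle.\tag{19}$$
For every real $h$ with $|h|\le1/\ell$,
$$|h\delta_i|\le(\theta_{t+1,i}^*-\theta_{t,i}^*)\,\delta_i+C\ell\,q_i^*h^2.$$
If $|\theta_{t+1,i}^*-\theta_{t,i}^*|\ge|h|$, the first term suffices. Otherwise the second does, by (13).

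Apply this with $h=\beta(\theta_{t,i}^*-\theta_{t+1,i})$, where $\beta=c\eta/\ell$ and $c$ is a small universal constant. The right side of (19) is then at most
$$(1+1/\beta)D_t+C\ell\beta\,\|\theta_{t+1}-\theta_t^*\|_{Q^*}^2.$$
The last squared norm is at most $CZ$, as one sees by considering two cases.

- If $|\theta_i-\theta_i^*|\ge1/\ell$, the step in $\theta_i$ is at most $|\theta_i-\theta_i^*|$.
- Otherwise $q_i^*\le e\,q_i$, and the step is at most $|a_i-\theta_i|$.

Combining this with (18), a narrow round changes $P(\theta_t,w_t^*)$ by at most $-\eta Z/8+C\ell D_t/\eta$.

**Step 5: summing up.** In a wide round, the update of $\theta$ raises $P$ by at most $C\sum_{i:a_i>\rho/2}q_i\le C/\rho^2$, by (14). The first inequality of (19) shows that moving the reference point adds at most $C\|\Delta_t\|_1\le C\ell/\lambda$. The total increase is at most $C/\rho$.

Since $P\ge0$, summing over all rounds and using (16) and (17) gives
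$$\sum_{t\text{ narrow}}Z_t\le\frac C\eta\Big(\frac{\ell^2}{\eta\lambda}+\frac W\rho\Big)\le\frac{C\ell^4\rho^2}{\lambda}.$$
Finally, $w-w^*=q(v-v^*)+(q-q^*)v^*$. Coordinatewise, $|q-q^*|\le\ell(q+q^*)|\theta-\theta^*|$ and $|\theta-\theta^*|\le|a-\theta|+|v-v^*|$. By Cauchy–Schwarz, $\|w_t-w_t^*\|_1^2\le C\ell^2Z_t$. Each wide round has loss at most $C$, by (14). Therefore
$$\sum_{t\le t_0}r_t^2\le2\sum_tr_t^{*2}+C\ell^2\sum_{t\text{ narrow}}Z_t+CW\le8\lambda+\frac{C\ell^6\rho^2}{\lambda}=\Big(8+\frac C{C_0^2}\Big)\lambda.$$
For large $C_0$ this is at most $9\lambda$, which closes the induction. ∎

### A.4 Proof of Theorem 4.5

Let $K=mR$, and let $n$ be the power of two with $64K^3R<n\le128K^3R$. Choose orthogonal vectors $f_1,\dots,f_K\in\{\pm1\}^n$. The first $n$ examples have label $0$. Their matrix $X_0$ has the following columns.

- Level $0$ has one *head* feature, with column $-f_1/(2K)$.
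- Each level $1\le j<K$ has one *strong* feature, with column $(f_j-f_{j+1})/2$. It also has $16K^2$ *weak* features, each with column $(f_j+f_{j+1})/(8K)$.
- Level $K$ has one strong feature, with column $f_K/2$.

This uses at most $16K^3$ features, and the others are identically zero. Let $u$ equal $1/2$ on the head, $1/(2K)$ on the strong features, and $0$ elsewhere. Then $\|u\|_1=1$ and $X_0u=0$. All solutions computed on these examples are zero.

Next come $R$ attack rounds. Let $w$ be the learner's current weight vector and $w_0$ its head coordinate.

- If $w_0\le1/4$, present the indicator vector of the head, with label $1/2$.
- Otherwise present $\operatorname{sign}(w_i)$ on the weak features and zero elsewhere, with label $0$. Here $\operatorname{sign}(0)=0$.

Both labels agree with $u$. Any remaining rounds are zero examples.

**Lemma A.3.** *For $k<K$, the $k$-th solve after the first attack example returns a vector supported on levels $0,\dots,k$.*

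*Proof.* We use induction on $k$. All earlier solutions are supported on levels below $k$, and hence so are all attack instances presented so far. By Definition 4.4, the features on levels $k,\dots,K$ share one value $\bar q$ of $q_i$.

Extend each $f_j$ by zeros on the attack rows. Let $V$ be spanned by $f_1,\dots,f_k$ and the coordinate vectors of the attack rows. The label vector and all columns on levels below $k$ lie in $V$, whatever weight the newest example has. A level $j$ with $k\le j<K$ contributes
$$\frac{\bar q}4\Big[(f_j-f_{j+1})(f_j-f_{j+1})^\top+(f_j+f_{j+1})(f_j+f_{j+1})^\top\Big]=\frac{\bar q}2\big(f_jf_j^\top+f_{j+1}f_{j+1}^\top\big)$$
to $XQX^\top$. Level $K$ contributes $\bar qf_Kf_K^\top/4$.

So $V$ is invariant under the symmetric matrix $XQX^\top+\lambda I$, and therefore under its pseudoinverse. Hence $(XQX^\top+\lambda I)^\dagger y\in V$. The columns on levels above $k$ are orthogonal to $V$, so (3) gives them weight zero. ∎

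Fewer than $K$ solves take place between the first attack example and the last attack prediction. By Lemma A.3, $w$ vanishes on level $K$ in every attack round. We show that each such round has loss at least $1/16$.

This is clear if $w_0\le1/4$. Otherwise the prediction is the $\ell_1$ norm $\Omega$ of $w$ on the weak features, and it suffices to prove $\Omega\ge1/4$.

Suppose that $\Omega<1/4$, and write $X_0w=\sum_jg_jf_j$. The strong features below level $K$ contribute zero to $\sum_jg_j$. Therefore
$$\sum_jg_j\le-\frac{w_0}{2K}+\frac{\Omega}{4K}\le-\frac1{16K}.$$
By Cauchy–Schwarz,
$$\|X_0w\|^2=n\sum_jg_j^2\ge\frac n{256K^3}>\frac R4.$$
But $w$ is the output of a solve, so its training loss is at most $\|y\|^2\le R/4$. This contradiction shows that $\Omega\ge1/4$, and the total loss is at least $R/16$. ∎
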